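# Exact Simulation Based Bayesian Design under Inference Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Bayesian design problems whose utility is a functional of the posterior distribution, such as Shannon information or a posterior variance. These criteria are nested integrals. They are therefore outside the scope of design by augmented probability simulation, which needs a nonnegative utility that can be evaluated for a single simulated experiment.

We show that the nesting can be removed exactly whenever the model can be simulated and the likelihood can be evaluated. The expected information equals the expected harmonic number of the count of rejections in a simple accept-reject experiment. The same experiment gives unbiased estimators of posterior covariances, and a two-valued pointwise utility for every continuous inference loss on a compact parameter space. On a finite design space the resulting annealing algorithm converges to the optimal designs under logarithmic cooling and a second moment condition.

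We also determine the cost of evaluating the expected information, or the expected posterior variance of a bounded quantity, from simulations and likelihood evaluations. Over models with Rényi information of order $1+\alpha$ at most $\log\kappa$, the worst case number of calls needed for accuracy $\epsilon$ is of exact order $\kappa\,\epsilon^{-\max(2,1/\alpha)}$. Thus order $3/2$ is the threshold for the ordinary Monte Carlo rate. Existing multilevel results assume an order greater than $2$.

KEY WORDS: Expected information gain; Nested Monte Carlo; Optimal design; Simulated annealing; Unbiased estimation.

## 1 INTRODUCTION

We develop an exact simulation method for design problems with inference loss. Let $d$ be a design, $\theta\sim p(\theta)$ the parameter and $y\sim p_d(y\mid\theta)$ the future data, with marginal density $p_d(y)$. The traditional criteria judge $d$ by the posterior distribution that it will produce (Chaloner and Verdinelli, 1995). The leading cases are the expected information of Lindley (1956) and the expected posterior variance of a quantity $f(\theta)$,

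$$
I(d)=E\log\frac{p_d(y\mid\theta)}{p_d(y)},\qquad V(d)=E\,\mathrm{Var}\{f(\theta)\mid y\}. \tag{1}
$$

Müller, Sansó and De Iorio (2004), building on Bielza et al. (1999), maximize an expected utility $U(d)$ with one Markov chain. Its state holds a design and $J$ simulated experiments, and its stationary marginal is proportional to $U(d)^J$. The construction needs a nonnegative utility that can be computed from each experiment. The authors point out that this limits its use for inference loss, because $p_d(y)$ and the posterior moments in (1) are themselves integrals. The same nesting is a central difficulty of current work on Bayesian design. See Rainforth et al. (2024) for a review.

The usual remedy is an inner Monte Carlo sample. It is biased, and under regularity conditions its cost for accuracy $\epsilon$ is of order $\epsilon^{-3}$ (Ryan, 2003; Rainforth et al., 2018). Variational and bidirectional methods give bounds (Grosse et al., 2015; Foster et al., 2019; Brekelmans et al., 2022). Rossa et al. (2026) avoid the nesting by learning a decision rule, which reproduces the Bayes risk when the rule is optimal. Goda et al. (2020) reach cost $\epsilon^{-2}$ by multilevel Monte Carlo. Their assumptions include finite Rényi information of some order greater than two.

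Randomized multilevel sums and coupled Markov chains can remove the bias (Rischard et al., 2018; Goda et al., 2022). These estimators are in general not bounded below, so they cannot serve as utilities in a Metropolis-Hastings ratio. Jacob and Thiery (2015) show that there is no generic way to make an unbiased estimator nonnegative.

We use a special feature of design problems. The parameter that generated the simulated data is an exact draw from the posterior. Grosse et al. (2015) use this draw to bound the marginal likelihood. We show that it is enough to eliminate the bias altogether, with no bound on the likelihood and no mixing assumption. In the simplest case, simulate $(\theta_0,y)$ and a uniform variable $\xi$. Then draw parameters $\theta'$ from the prior, accepting each with probability $\min[1,\,p_d(y\mid\theta')/\{\xi\,p_d(y\mid\theta_0)\}]$. If the first acceptance occurs at draw $N$, then

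$$
I(d)=E\left(1+\frac12+\cdots+\frac1{N-1}\right). \tag{2}
$$

Several ingredients are known. The random level is that of slice sampling (Neal, 2003), and Goc and Flamich (2024) use its distribution in the study of channel simulation. Uniformly distributed ratios of nested masses underlie nested sampling (Skilling, 2006). Harmonic numbers estimate the logarithm of a success probability in inverse binomial sampling (DeGroot, 1959; van Opheusden et al., 2020). Our covariance formula is a version of an identity of Efron and Johnstone (1990). To our knowledge (2), the other exact reductions below and the sharp cost bounds are new.

Section 2 constructs the pointwise utilities. Section 3 determines their cost and proves a matching lower bound. Section 4 gives the annealing algorithm. Section 5 contains examples, and Section 6 discusses limitations.

## 2 POINTWISE UTILITIES FOR INFERENCE LOSS

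We allow a general importance sampler for the posterior. For each $(d,y)$ it consists of a proposal distribution $Q$ for a variable $z$, a map $z\mapsto\theta(z)$, and a computable weight $w(z)\ge0$ with $\int w\,\mathrm dQ=p_d(y)$. We require that $\theta(z)$ has the posterior distribution under

$$
P(\mathrm dz)=w(z)\,Q(\mathrm dz)/p_d(y),
$$

and that we can simulate from $P(\mathrm dz\mid\theta)$.

The *default sampler* has $z=\theta$, $Q$ equal to the prior and $w=p_d(y\mid\theta)$. Another choice is $z=\theta$ with an approximate posterior density $q$ and $w=p(\theta)p_d(y\mid\theta)/q(\theta)$. In Section 3.2, $z$ is the path of a Markov chain.

**Algorithm 1.**

1. Simulate $\theta_0\sim p(\theta)$, $y\sim p_d(y\mid\theta_0)$ and $z_0\sim P(\mathrm dz\mid\theta_0)$.

2. Draw $\xi$ uniformly on $(0,1)$ and set $\lambda=\xi\,w(z_0)$.

3. Draw independent proposals $z'\sim Q$. Accept each with probability $\min\{1,w(z')/\lambda\}$. The level $\lambda$ stays fixed.

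4. Stop at the $k$-th acceptance. Record the accepted parameter values $\theta_1,\ldots,\theta_k$, and the number $N_j$ of proposals up to and including the $j$-th acceptance.

Write $N=N_1$ and $H_n=\sum_{j=1}^n1/j$, with $H_0=0$. Define

$$
\iota=\log\frac{p_d(y\mid\theta_0)}{p_d(y)},\qquad 
\widehat I=\log\frac{p_d(y\mid\theta_0)}{w(z_0)}+H_{N-1}.
$$

Here $\iota$ is the estimator of $I(d)$ that we would use if $p_d(y)$ were known. We measure the quality of the sampler by

$$
W=w(z_0)/p_d(y),\qquad \kappa_\alpha=(EW^\alpha)^{1/\alpha},\quad\alpha>0.
$$

For the default sampler $\widehat I=H_{N-1}$ and $W=e^\iota$. In that case $\log\kappa_\alpha$ is the Rényi divergence of order $1+\alpha$ between the joint law of $(\theta,y)$ and the product of its marginals. We call it the Rényi information.

**Theorem 1** *For any model and any importance sampler as above, Algorithm 1 stops almost surely, and the following hold.*

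*(a) $E(\widehat I-\iota\mid y)=0$ and $E\{(\widehat I-\iota)^2\mid y\}\le2+\pi^2/6$. In particular $E\widehat I=I(d)$, whether or not $I(d)$ is finite.*

*(b) $E N_k^\alpha\le(k\kappa_\alpha)^\alpha$ for $0<\alpha\le1$.*

The proofs of all theorems are in the Appendix.

Part (a) says that $\log w(z_0)-H_{N-1}$ is unbiased for $\log p_d(y)$, with variance below $3.65$ in every model. A poor proposal increases the running time, but affects neither the mean nor this bound.

The accepted values are not posterior draws. However, their discrepancy from the posterior can be cancelled exactly against $\theta_0$. Call a criterion *polynomial* if it has the form

$$
G=\int\psi(t_1,\ldots,t_k)\prod_{j=1}^kp_d(\mathrm dt_j\mid y),
$$

where $\psi$ is bounded and symmetric. The kernel $\psi$ may also depend on $(d,y)$.

**Theorem 2** *For any model and any importance sampler as above, the following hold.*

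*(a) If $f_1(\theta)$ and $f_2(\theta)$ have finite prior variances, then*

$$
\widehat C=\{f_1(\theta_0)-f_1(\theta_1)\}\{f_2(\theta_0)-f_2(\theta_2)\}
$$

*is integrable and $E(\widehat C\mid y)=\mathrm{Cov}(f_1,f_2\mid y)$. Also $E\widehat C^2\le36\,(Ef_1^4\,Ef_2^4)^{1/2}$.*

*(b) For a polynomial criterion $G$,*

$$
E\{k\,\psi(\theta_0,\theta_1,\ldots,\theta_{k-1})-(k-1)\,\psi(\theta_1,\ldots,\theta_k)\mid y\}=G.
$$

*(c) Let $G$ take values in $[0,1]$ and be a uniform limit of polynomial criteria. Then an almost surely finite number of runs of Algorithm 1 yields a variable $X\in\{0,1\}$ with $EX=(7+2\,EG)/16$.*

Part (b) covers the Bayes risk for the Brier score and, for bounded parameters, the determinant of the posterior covariance matrix. By the Stone-Weierstrass theorem, part (c) covers, after rescaling, every weakly continuous functional of the posterior on a compact metric parameter space.

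On any parameter space, part (c) also covers the value $\max_{a\in\mathcal A}E\{v(a,\theta)\mid y\}$ of a terminal decision with finitely many actions and $0\le v\le1$. The kernel $\max_a k^{-1}\sum_jv(a,t_j)$ approximates this value within $|\mathcal A|/\sqrt k$.

## 3 COMPUTATIONAL COST

### 3.1 The Optimal Rate

By Theorem 1(b), the expected number of proposals per acceptance is at most $\kappa_1$. For Monte Carlo averages we can do better by stopping at random and reweighting, as in Rhee and Glynn (2015). Draw an independent integer $K$ with $\Pr(K\ge n)=n^{-1/2}$. Stop at the first acceptance or after $K$ proposals, whichever comes first, and replace $H_{N-1}$ by

$$
\widetilde H=\sum_{n=1}^{\min(N-1,K)}n^{-1/2}.
$$

**Theorem 3** *We have $E\widetilde H=EH_{N-1}$ and $E\widetilde H^2\le8\sqrt{\kappa_{1/2}}$. The expected number of proposals is at most $2\sqrt{\kappa_{1/2}}$.*

With the default sampler, $\widetilde H$ is a nonnegative unbiased estimator of $I(d)$ with no tuning parameter. Its variance times its expected number of proposals is at most $16\kappa_{1/2}$. This can be finite when the importance weights have infinite variance.

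We next show that the bound is of the best possible order. A *black box method* knows the parameter space, the sample space, the prior and $f$. It learns about the sampling model through two kinds of calls. It can simulate $y$ at any chosen $\theta$, and it can evaluate $p_d(y\mid\theta)$ at any chosen pair. Calls may be adaptive and randomized, and all other computation is free.

Let $T(\alpha,\kappa,\epsilon)$ be the least number of calls with which some black box method estimates $I(d)$ within $\epsilon$, with probability at least $2/3$, in every model whose Rényi information of order $1+\alpha$ is at most $\log\kappa$.

**Theorem 4** *For each $\alpha>0$ there are constants $0<c_\alpha<C_\alpha<\infty$ such that, for all $\kappa\ge4$ and $0<\epsilon\le1/20$,*

$$
c_\alpha\,\kappa\,\epsilon^{-\max(2,1/\alpha)}\le T(\alpha,\kappa,\epsilon)\le C_\alpha\,\kappa\,\epsilon^{-\max(2,1/\alpha)}.
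$$

*The same bounds hold for estimating $V(d)$, in the worst case over functions $f$ with values in $[0,1]$.*

Algorithm 1 with random stopping attains the upper bounds. Sample sizes that are exponential in an information measure are familiar from Chatterjee and Diaconis (2018) and McAllester and Stratos (2020). Theorem 4 identifies the relevant measure for design criteria, together with the exact dependence on the accuracy.

### 3.2 Markov Chain Proposals

The exponential cost can be avoided when the model admits a well mixing Markov chain. Fix $(d,y)$ and use annealed importance sampling (Neal, 2001). Let $\pi_t(\theta)\propto p(\theta)p_d(y\mid\theta)^{t/m}$ for $t=0,\ldots,m$, and let $\mathcal K_t$ be a Markov kernel that is reversible for $\pi_t$.

Under $Q$ the path $z=(x_0,\ldots,x_m)$ starts from the prior and moves by $x_t\sim\mathcal K_t(x_{t-1},\cdot)$. Put

$$
\theta(z)=x_m,\qquad w(z)=\prod_{t=1}^mp_d(y\mid x_{t-1})^{1/m}.
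$$

By reversibility, $P$ is the law of the chain run backwards from the posterior. Thus $z_0$ is obtained by one backward pass from $\theta_0$, as in Grosse et al. (2015).

**Theorem 5** *Suppose that $\log p_d(y\mid\theta)$ varies over $\theta$ by at most $b$, where $b\ge1$. Suppose that every $\mathcal K_t$ has absolute spectral gap at least $1/\tau$, where $\tau\ge1$. If $m\ge16b^2\tau$, then $E(N_k\mid y)\le2k$.*

Under these conditions, with $m=\lceil16b^2\tau\rceil$, the estimators $\widehat I$ and $\widehat C$ take an expected $O(b^2\tau)$ transitions. They remain unbiased if the assumed value of $\tau$ is wrong.

## 4 INHOMOGENEOUS CHAINS FOR INFERENCE LOSS

Section 2 provides simulated utilities $u\ge1$ whose mean $U(d)$ orders the designs exactly as the inference criterion does.

- For information, use $u=1+H_{N-1}$ with the default sampler. With the sampler of Section 3.2 use $u=1+b+\widehat I$, provided that one bound $b$ holds for all $(d,y)$.
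- For the posterior variance of $f\in[0,1]$, use $u=2-\widehat C$ with $f_1=f_2=f$.
- To maximize a criterion covered by Theorem 2(c), use $u=1+X$.

Let $\nu_d$ be the law of $u$ under design $d$, and let $g(\tilde d\mid d)$ be a symmetric proposal distribution.

**Algorithm 2.**

0. Start with $J=1$, any design $d$, and $u_1\sim\nu_d$.

1. Propose $\tilde d\sim g(\cdot\mid d)$, and simulate $\tilde u_1,\ldots,\tilde u_J$ independently from $\nu_{\tilde d}$.

2. Move to $(\tilde d,\tilde u_1,\ldots,\tilde u_J)$ with probability $\min(1,\prod_j\tilde u_j/u_j)$.

3. After $m_J$ repetitions of steps 1 and 2, append a new $u_{J+1}\sim\nu_d$ at the current design. Increase $J$ by one and continue.

For fixed $J$ this is the chain of Müller, Sansó and De Iorio (2004), an instance of pseudo-marginal simulation (Andrieu and Roberts, 2009). Its stationary marginal is exactly proportional to $U(d)^J$. Their convergence theorem assumes a bounded utility, which excludes $1+H_{N-1}$. For Algorithm 2 a second moment suffices.

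**Theorem 6** *Let the design space $\mathcal D$ be finite, and let all $r$-step transition probabilities of $g$ be positive for some $r$. Assume $u\ge1$ and $B=\max_d\int u^2\,\mathrm d\nu_d<\infty$. If $m_J\ge e^{\gamma J}$ with $\gamma>r\log B$, then the probability that the design at iteration $n$ maximizes $U$ tends to one as $n\to\infty$.*

The condition on $m_J$ is a logarithmic cooling schedule. For the second and third utilities above, $B$ is always finite. For information, Theorem 1(a) shows that $B$ is finite exactly when $E\iota^2$ is finite under each design.

## 5 NETWORK DESIGN AND OTHER EXAMPLES

### 5.1 Learning a Spatial Range

Müller, Sansó and De Iorio (2004) choose rainfall stations under a Gaussian field model in which the range parameter is held fixed. Suppose instead that the network is chosen to learn the range $\theta$, which has a prior on a compact interval of positive values. After the conjugate regression and scale parameters are integrated out, $p_d(y\mid\theta)$ is a multivariate $t$ density.

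Let $\mathcal F_d(\theta)$ be its Fisher information. For the default sampler,

$$
\kappa_1=\iint p_d(y\mid\theta)\,p_d(\mathrm d\theta\mid y)\,\mathrm dy
\le\int\sup_\theta p_d(y\mid\theta)\,\mathrm dy
\le1+\int\mathcal F_d(\theta)^{1/2}\,\mathrm d\theta .
$$

The last step bounds the supremum by the value at an endpoint plus $\int|\partial_\theta p_d|\,\mathrm d\theta$, and applies the Cauchy-Schwarz inequality.

The right side bounds the expected number of proposals. Also $Ee^{|\iota|}\le\kappa_1+1$, so $E\iota^2$ is finite. Theorem 6 therefore applies, for example with a proposal that either keeps the network or flips one random station.

### 5.2 The Normal Linear Model

This tractable case shows what the order $3/2$ gains. Let $\rho_1,\ldots,\rho_p$ be the canonical correlations of $\theta$ and $y$. Diagonalizing the quadratic form gives $\iota=I+\sum_j\rho_j(S_j^2-S_j'^2)/2$, with independent standard normal $S_j$ and $S_j'$. Hence, for $\alpha\max_j\rho_j<1$,

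$$
\kappa_\alpha=e^{I}\prod_j(1-\alpha^2\rho_j^2)^{-1/(2\alpha)}.
$$

Thus $\kappa_1=e^{2I}$, whereas $\kappa_{1/2}\le(4/3)^pe^I$. For fixed $p$, the constant in Theorem 3 is of the order of the square root of the second moment of the importance weights.

### 5.3 Gradients

Let $y=F_d(\theta)+e$, with a standard normal vector $e$ and a scalar design $d$. Assume that $F_d$ and its derivative $\dot F_d$ are bounded and continuous in $d$. Up to a constant, $I(d)=-E\log p_d\{F_d(\theta)+e\}$. Differentiate and use $\nabla_y\log p_d(y)=E(F_d\mid y)-y$ to get

$$
I'(d)=E\sum_l\mathrm{Cov}(\dot F_{d,l},F_{d,l}\mid y),
$$

an identity of the type studied by Guo et al. (2005). By Theorem 2(a), two acceptances give a bounded and exactly unbiased gradient of the expected information.

## 6 DISCUSSION

We have shown that the standard inference losses are exact expectations of pointwise utilities. Augmented probability simulation therefore applies to them without any approximation of the posterior. The same construction attains the optimal worst case cost of evaluating information and posterior variance.

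The method needs an evaluable likelihood and exact simulation of $(\theta_0,y)$. It does not cover a prior that is available only through an approximate Markov chain sample. Theorem 2(c) comes with no bound on expected cost. Theorem 4 is a worst case statement, and models with more structure can be much cheaper, as Theorem 5 shows. Finally, Theorem 6 retains the slow cooling schedule that is usual for global optimization.

## APPENDIX: PROOFS

We first show that the level in Algorithm 1 cuts off a uniformly distributed fraction of the posterior mass. Theorems 1 to 3 and the upper bound in Theorem 4 follow from this fact. The lower bound reduces a family of models to a coin tossing problem. The last two proofs concern the Markov chains.

**Lemma 7** *Condition on $y$. Let $F$ be the distribution function of $\lambda$, let $R=F(\lambda)$, and let $a=\int\min(1,w/\lambda)\,\mathrm dQ$ be the acceptance probability.*

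*(i) $R$ is uniform on $(0,1)$, and $a\,W\xi=R$.*

*(ii) Given $(z_0,\xi)$ with $R=r$, the accepted proposals are independent. Each has the law of $z_0$ given $\{R\le r\}$.*

*(iii) $E(a^{-\alpha}\mid y)\le E(W^\alpha\mid y)$ for all $\alpha>0$.*

*Proof.* Write $Z=p_d(y)$. Given $y$, the parameter $\theta_0$ has the posterior law, so $z_0\sim P$. Hence $(z_0,\lambda)$ has law $Z^{-1}\mathbf 1\{0<l<w(z)\}\,Q(\mathrm dz)\,\mathrm dl$, and

$$
\Pr(z_0\in A,\ \lambda\le l)=Z^{-1}\int_A\min(w,l)\,\mathrm dQ. \tag{3}
$$

Thus $F(l)=Z^{-1}\int\min(w,l)\,\mathrm dQ$. This function is continuous, and strictly increasing until it reaches one. So $R$ is uniform and determines $\lambda$ almost surely. Also $a=ZF(\lambda)/\lambda=R/(W\xi)$, which proves (i).

An accepted proposal has law proportional to $\min(w,\lambda)\,Q$. Comparison with (3) gives (ii).

Both $a^{-\alpha}$ and $R^\alpha$ are nonnegative nondecreasing functions of $\lambda$. By Chebyshev's association inequality, part (i) and the independence of $\xi$ and $z_0$,

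$$
E(a^{-\alpha})\,E(R^\alpha)\le E(a^{-\alpha}R^\alpha)=E(W^\alpha)\,E(\xi^\alpha).
$$

Since $R$ and $\xi$ have the same law, (iii) follows. ■

### Proof of Theorem 1

Condition on $y$. By Lemma 7(i), $a>0$ almost surely, so the algorithm stops. Given $(z_0,\xi)$ we have $\Pr(N>n)=(1-a)^n$, and therefore

$$
E(H_{N-1}\mid z_0,\xi)=\sum_{n\ge1}\frac{(1-a)^n}n=-\log a .
$$

Next use $H_{N-1}^2=\sum_{n<N}(2H_{n-1}/n+n^{-2})$ and the series $\sum_{n\ge1}2H_{n-1}x^n/n=\log^2(1-x)$. They give

$$
\mathrm{Var}(H_{N-1}\mid z_0,\xi)=\sum_{n\ge1}\frac{(1-a)^n}{n^2}\le\frac{\pi^2}6 .
$$

By Lemma 7(i),

$$
\widehat I-\iota=H_{N-1}-\log W=(H_{N-1}+\log a)+(\log\xi-\log R).
$$

The first term has mean zero given $(z_0,\xi)$, so it is orthogonal to the second. Both $\log\xi$ and $\log R$ have mean $-1$ and variance $1$. Their covariance is nonnegative, because $\xi$ is independent of $z_0$ and $R$ is nondecreasing in $\xi$ for fixed $z_0$. So the second term has mean zero and variance at most $2$. The negative part of $\iota$ is integrable because $Ee^{-\iota}\le1$. This proves (a).

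For (b), we have $E(N_k\mid z_0,\xi)=k/a$. Apply Jensen's inequality and Lemma 7(iii), and average over $y$. ■

### Proof of Theorem 2

(a) Condition on $y$, and let $\|\cdot\|_s$ denote conditional $L^s$ norms. For a function $f$ put

$$
f^\circ(r)=E\{f(\theta_0)\mid R=r\},\qquad\bar f(r)=\frac1r\int_0^rf^\circ(t)\,\mathrm dt .
$$

By Lemma 7(ii), $E\{f(\theta_j)\mid z_0,\xi\}=\bar f(R)$. Hardy's inequality gives $\|\bar f(R)\|_2\le2\|f\|_2$.

The two factors of $\widehat C$ are independent given $(z_0,\xi)$. The conditional absolute mean of factor $j$ is at most $|f_j(\theta_0)|+\overline{|f_j|}(R)$, which has $L^2$ norm at most $3\|f_j\|_2$. Its conditional second moment is at most $2f_j(\theta_0)^2+2\overline{f_j^2}(R)$, which has $L^2$ norm at most $6\|f_j\|_4^2$. The Cauchy-Schwarz inequality, first given $y$ and then over $y$, yields integrability and the bound on $E\widehat C^2$.

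For almost every $r$,

$$
E(\widehat C\mid R=r)=(f_1f_2)^\circ-f_1^\circ\bar f_2-\bar f_1f_2^\circ+\bar f_1\bar f_2
=(f_1f_2)^\circ-\frac{\mathrm d}{\mathrm dr}\,(r\bar f_1\bar f_2).
$$

As $r\to0$ we have $r\bar f_j(r)^2\le\int_0^r(f_j^\circ)^2\to0$. Integrating over $(0,1)$ gives $E(f_1f_2\mid y)-E(f_1\mid y)E(f_2\mid y)$.

(b) Again condition on $y$. Take $k$ independent copies of the pair $(\theta_0,R)$. Let $\psi^\circ(r_1,\ldots,r_k)$ be the conditional mean of $\psi$ at the $k$ parameters, given the $k$ values of $R$. Put $A(r)=\int_{[0,r]^k}\psi^\circ$. This function is Lipschitz. Splitting the integral according to the largest coordinate gives, for almost every $r$,

$$
A'(r)=k\int_{[0,r]^{k-1}}\psi^\circ(r,\cdot).
$$

By Lemma 7(ii), the estimator has conditional mean, given $R=r$, equal to

$$
r^{1-k}A'(r)-(k-1)r^{-k}A(r)=\{r^{1-k}A(r)\}'.
$$

Since $|A(r)|\le r^k\sup|\psi|$, the integral over $(0,1)$ is $A(1)=G$.

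(c) We use the following case of the theorem of Keane and O'Brien (1994). For any continuous $\chi:(0,1)\to[1/4,3/4]$, almost surely finitely many tosses of a coin with unknown success probability $x$ can be turned into one toss with success probability $\chi(x)$.

Choose polynomial criteria $G_m$ with $|G_m-G|\le2^{-m-1}$ and $G_0=1/2$. Then $\Delta_m=E(G_m-G_{m-1})$ satisfies $|\Delta_m|\le2^{1-m}$. By (b), $\Delta_m$ has an unbiased estimator whose absolute value is below a known constant $C_m$. Each run therefore gives a toss with success probability $1/2+\Delta_m/(2C_m)$.

Let $\chi(x)$ be $1/2+2^{m-2}C_m(x-1/2)$, truncated to $[1/4,3/4]$. This turns those tosses into one with success probability $1/2+2^{m-3}\Delta_m$. Select $m\ge1$ with probability $2^{-m}$, and let $X$ be the resulting toss. Then $EX=1/2+(EG-1/2)/8$. ■

### Proof of Theorem 3

We have $\widetilde H=\sum_{n<N}n^{-1/2}\mathbf 1\{K\ge n\}$, and averaging over $K$ gives $H_{N-1}$. The number of proposals is $L=\min(N,K)$. By Theorem 1(b),

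$$
EL=E\sum_{n\le N}n^{-1/2}\le2E\sqrt N\le2\sqrt{\kappa_{1/2}} .
$$

Finally $\widetilde H\le2\sqrt L$, so $E\widetilde H^2\le4EL$. ■

### Proof of Theorem 4

*Upper bound.* Use the default sampler with $k=2$, and stop after $\min(N_2,K,M)$ proposals. The cap $M$ is chosen below. Estimate $I(d)$ and $V(d)$, respectively, by

$$
\sum_{n\le\min(N-1,K,M)}n^{-1/2}
\qquad\text{and}\qquad
\widehat C\,\sqrt{N_2}\ \mathbf 1\{N_2\le\min(K,M)\}.
$$

Here $f_1=f_2=f$, so that $|\widehat C|\le1$.

Let $s$ be an upper bound for $E\sqrt{\min(N_2,M)}$, so that $s\ge1$. As in the preceding proof, both estimators have second moment at most $8s$. One run takes at most $2+2s\le4s$ calls on average.

If $\alpha\ge1/2$, take $M=\infty$. There is no bias. Since $\kappa_{1/2}\le\kappa_\alpha\le\kappa$, we may take $s^2=2\kappa$.

If $\alpha<1/2$, Theorem 1(b) gives $\Pr(N>n)\le\Pr(N_2>n)\le(2\kappa/n)^\alpha$. The two biases are at most $\sum_{n>M}\Pr(N>n)/n$ and $\Pr(N_2>M)$. Both are at most $\alpha^{-1}(2\kappa/M)^\alpha$. Choose

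$$
M=\big\lceil2\kappa\{2/(\alpha\epsilon)\}^{1/\alpha}\big\rceil .
$$

The biases are then at most $\epsilon/2$. Also $E\sqrt{\min(N_2,M)}\le M^{1/2-\alpha}(2\kappa)^\alpha\le\epsilon\sqrt M$, so we may take $s^2=\epsilon^2M$.

In either case, average $n_0=\lceil192s/\epsilon^2\rceil$ independent runs, and abort after $24n_0s$ calls. By Chebyshev's inequality, the average deviates from its mean by more than $\epsilon/2$ with probability at most $1/6$. By Markov's inequality, we abort with probability at most $1/6$. The number of calls is $O(s^2/\epsilon^2)$, as required.

*Lower bound.* We construct a random model in which likelihood evaluations amount to tosses of unknown coins. Lee and Valiant (2021) study a related coin problem.

Fix an integer $k\ge2$ and numbers $0<\delta\le1$ and $0<\eta\le1/4$ such that

$$
\eta\delta=5\epsilon,\qquad1-\delta+\delta(2k)^\alpha\le\kappa^\alpha . \tag{4}
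$$

Let $n$ be large and even. Let $\theta$ be uniform on $\{1,\ldots,n\}$, and let $f(\theta)\in\{0,1\}$ be its parity. Independently for each $j\in\{1,\ldots,n\}$, give all values of $\theta$ independent uniform colors in $\{1,\ldots,k\}$. Then partition the values in one of three ways.

- With probability $1-\delta$, the index $j$ is *blank*, and there is a single class.
- With probability $\delta(1/2\pm\eta)$, it is *coarse*, and the classes are the $k$ colors.
- With probability $\delta(1/2\mp\eta)$, it is *fine*, and the classes are the $2k$ pairs of color and parity.

The sign is the same for all $j$. Label the classes of each index by a uniform random injection into $\{1,\ldots,n\}$, and let $\ell_j(\theta)$ be the label of the class of $\theta$. The observation is $y=(j,\ell_j(\theta))$ with $j$ uniform. The likelihood at $y=(j,\ell)$ is $n^{-1}\mathbf 1\{\ell_j(\theta)=\ell\}$, and $W$ is the reciprocal of the prior mass of the observed class.

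Let $n\to\infty$. By Hoeffding's inequality and a union bound, the masses of all color and parity pairs converge to $1/(2k)$ in probability, uniformly in $j$. By the law of large numbers, in probability,

$$
I\to\delta\{\log k+(\tfrac12\mp\eta)\log2\},\qquad V\to\tfrac14\{1-\delta(\tfrac12\mp\eta)\}.
$$

Also $EW^\alpha$ converges to a limit strictly below $1-\delta+\delta(2k)^\alpha$. So the model belongs to the class with probability tending to one. For either criterion, the limits under the two signs differ by at least $\eta\delta/2=5\epsilon/2$.

Suppose that a method with $T$ calls has the required accuracy. It then identifies the sign with probability at least $2/3-o(1)$. Hence the laws of its transcript under the two signs are at total variation distance at least $1/3-o(1)$.

Two events have negligible probability. The first is that a simulation returns an index used in an earlier call. The second is that an evaluation, at a pair $(j,\ell)$ not previously simulated, uses one of the labels assigned to index $j$. Given that neither has yet occurred, their probabilities at any call are at most $T/n$ and $2k/(n-T)$. Up to total variation $o(1)$, we may therefore replace the transcript by the following ideal one.

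Each simulation returns a new index and a uniform label. We also reveal whether the index is blank. Evaluations at observations that were not simulated return zero. The only other answers not determined by the past are evaluations of a simulated, nonblank $y$ at a value $\theta$ that is new for that $y$.

If $\theta$ has the parity of the parameter that generated $y$, the answer is positive with probability $1/k$, whatever the type. If it has the opposite parity, the probability is $1/k$ for a coarse index and zero for a fine one. Given the types, these answers are independent.

Only evaluations at the opposite parity have conditional laws that depend on the sign. Given the past, such an answer is positive with probability $x_\pm=\omega_\pm/k\le1/2$, where $\omega_\pm$ is the conditional probability that the index is coarse. By Bayes' rule, either $\omega_+=\omega_-=1$, or the two odds differ by the factor

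$$
\left(\frac{1+2\eta}{1-2\eta}\right)^2\le1+32\eta .
$$

Thus $1\le x_+/x_-\le1+32\eta$. The Kullback-Leibler divergence of one answer is at most

$$
\frac{(x_+-x_-)^2}{x_-(1-x_-)}\le\frac{2(32\eta)^2}k .
$$

The chain rule and Pinsker's inequality bound the total variation distance between the ideal transcripts by $32\eta\sqrt{T/k}$. Letting $n\to\infty$ gives

$$
T\ge k/(96\eta)^2 .
$$

We now make two choices that satisfy (4). First take $\delta=1$, $\eta=5\epsilon$ and $k=\lfloor\kappa/2\rfloor$. This gives $T\ge c\,\kappa\epsilon^{-2}$ with an absolute constant $c$. Then take $\eta=1/4$, $\delta=20\epsilon$ and

$$
k=\big\lfloor\tfrac12\{1+(\kappa^\alpha-1)/\delta\}^{1/\alpha}\big\rfloor\ge2 .
$$

Since $\kappa^\alpha-1\ge(1-4^{-\alpha})\kappa^\alpha$, this gives $T\ge c_\alpha\kappa\,\epsilon^{-1/\alpha}$. ■

### Proof of Theorem 5

By Lemma 7(iii), it suffices to show that $E(W\mid y)\le2$. Let $D_t=\pi_t/\pi_{t-1}$ and $h=e^{b/m}-1$. Then $|D_t-1|\le h$ and $h\le1.04\,b/m\le1/(4\tau)$. Also $w(z)/p_d(y)=\prod_tD_t(x_{t-1})$.

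Define $\varphi_0=1$ and $\varphi_t=\mathcal K_t(D_t\varphi_{t-1})$. By reversibility and induction, for bounded $f$,

$$
E_Q\Big\{f(x_t)\prod_{s\le t}D_s(x_{s-1})^2\Big\}=\pi_t(\varphi_tf).
$$

Let $\mu_t$ and $\sigma_t$ be the mean and standard deviation of $\varphi_t$ under $\pi_t$. Then $E(W\mid y)=\mu_m$.

We have $\mu_t=\pi_{t-1}(D_t^2\varphi_{t-1})$, with $\pi_{t-1}(D_t^2)\le1+h^2$ and $|D_t^2-1|\le3h$. Hence

$$
\mu_t\le(1+h^2)\mu_{t-1}+3h\sigma_{t-1}.
$$

Write $D_t\varphi_{t-1}-\mu_{t-1}=D_t(\varphi_{t-1}-\mu_{t-1})+(D_t-1)\mu_{t-1}$. The spectral gap and $(1+h)^{3/2}\le1+2h$ give

$$
\sigma_t\le(1-\tau^{-1})\{(1+h)^{3/2}\sigma_{t-1}+h\mu_{t-1}\}\le\Big(1-\frac1{2\tau}\Big)\sigma_{t-1}+h\mu_{t-1}.
$$

So $\mu_t+6h\tau\sigma_t$ grows at each step by a factor of at most $1+7h^2\tau$, starting from one. It follows that $\mu_m\le\exp(7mh^2\tau)\le\exp(7\cdot1.04^2/16)<2$. ■

### Proof of Theorem 6

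Write $\Pi=\prod_{j\le J}u_j$. Let $\Gamma_J$ be the measure $\Pi\prod_j\nu_d(\mathrm du_j)$ on states $(d,u_1,\ldots,u_J)$, with counting measure on $\mathcal D$. Its total mass is $Z_J=\sum_dU(d)^J\ge1$. Put $h_J=\Gamma_J/Z_J$.

Steps 1 and 2 form a Metropolis-Hastings transition that preserves $\Gamma_J$. Since $u\ge1$, the initial law is at most $\Gamma_1$, and step 3 maps $\Gamma_J$ to a measure that is at most $\Gamma_{J+1}$. Thus the law of the state is at most $\Gamma_J$ throughout stage $J$. The same is true of $h_J$. With $M=JB^J$, both laws give the set $\{\Pi>M\}$ mass at most

$$
M^{-1}\int\Pi\,\mathrm d\Gamma_J\le|\mathcal D|/J .
$$

Let $J\ge2$, fix a design $d^\circ$, and let $g_0$ be the smallest $r$-step transition probability of $g$. A proposed product has mean at most $B^J$, so it is at most $M$ with probability at least $1/2$. From a state with $\Pi\le M$, any proposal is accepted with probability at least $1/M$. From such a state, the $r$-step transition law is therefore at least $\zeta\,\delta_{d^\circ}\otimes\nu_{d^\circ}^{\otimes J}$, where $\zeta=g_0(2M)^{-r}$.

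Let $s$ be the total variation distance of the current law from $h_J$. The positive and negative parts of their difference each put mass at least $s-|\mathcal D|/J$ on $\{\Pi\le M\}$. After $r$ more steps the distance is thus at most $s-\zeta(s-|\mathcal D|/J)$. At the end of stage $J$ it is at most

$$
\epsilon_J=|\mathcal D|/J+\exp\{-g_0\lfloor m_J/r\rfloor(2JB^J)^{-r}\}.
$$

This tends to zero because $\gamma>r\log B$.

If stage $J$ ended exactly in $h_J$, the law throughout stage $J+1$ would be at most $\Gamma_{J+1}/Z_J$. Let $U^*=\max_dU(d)$, so that $Z_J\ge(U^*)^J$. At every iteration of stage $J+1$, the probability of a suboptimal design is therefore at most

$$
\epsilon_J+U^*\sum_{d:\,U(d)<U^*}\{U(d)/U^*\}^{J+1},
$$

which tends to zero. ■
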